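# The Worst-Case Iteration Count of IRLS-LARS for $L_1$ Regularized Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

$L_1$ regularized logistic regression is often solved by repeating two operations: solve a weighted LASSO problem, then backtrack toward its solution. This algorithm, IRLS-LARS, is known to converge to a global optimum. However, the available dimension-free bounds on its iteration count are exponential in $R$, the product of the $L_1$ radius and the largest feature magnitude. In this paper, we determine the worst-case count up to a constant factor. On $M$ examples, the unmodified algorithm brings the average loss within $\epsilon$ of optimal in

$$O\Big(\frac{R^2}{\log R}\min\Big\{\log\frac1\epsilon,\ R+\log M\Big\}+\log\log\frac1\epsilon\Big)$$

iterations, whatever the dimension, rank or conditioning of the data. We prove a matching lower bound for all large $R$, whenever $M$ and $1/\epsilon$ exceed fixed powers of $R$. Moreover, we show that backtracking on the duality gap, with the same LASSO subproblems, needs only $O(R\log(R/\epsilon))$ iterations.

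## Introduction

Logistic regression with an $L_1$ constraint is a standard way to learn a sparse classifier. Lee et al. (2006) proposed to solve it by iteratively reweighted least squares (IRLS), using least angle regression (LARS; Efron et al. 2004) for each constrained subproblem. Their main theorem states that this algorithm converges to a global optimum. The proof is a compactness argument and gives no rate. Textbook rates do not apply either, because the Hessian is singular whenever features outnumber examples.

Lee, Sun, and Saunders (2014) studied such algorithms as *proximal Newton methods* and proved local quadratic convergence under strong convexity. Yen et al. (2014) allowed the Hessian to have a constant null space. Yue, Zhou, and So (2019), Mordukhovich et al. (2023), and Lee and Wright (2026) obtained superlinear rates at degenerate solutions by adding a multiple of the identity to the Hessian. These rates are local, and involve curvature or error-bound constants of the dataset.

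Karimireddy, Stich, and Jaggi (2018) gave the global results closest to ours. Building on Bach (2010), they proved linear convergence of Newton and proximal Newton methods when the Hessian is *stable*. For logistic regression their bound is $e^{O(R)}\log(1/\epsilon)$ iterations, which improves to $O(R\log(1/\epsilon))$ if a trust region is added to the subproblem. They also gave an unconstrained example in which a line search step makes almost no progress.

Doikov (2023) matched the trust region rate by regularizing the Hessian. Accelerated methods reduce a Euclidean analogue of $R$ to its $2/3$ power (Carmon et al. 2020; Doikov 2023). All of these polynomial bounds are for algorithms that change the subproblem.

In this paper, we analyze IRLS-LARS itself. We prove that it converges linearly with complexity factor $R^2/\log R$, and that it enters a quadratically convergent phase after a number of iterations bounded in terms of $R$ and $\log M$. We then construct datasets on which the algorithm, started at the origin, takes this many iterations. To our knowledge, neither a polynomial bound of this kind nor a matching lower bound was previously known.

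We also show that a different line search recovers the trust region rate, up to the argument of the logarithm. The idea of searching along the Newton direction on the gap function is due to Marcotte and Dussault (1987), who proved convergence for monotone variational inequalities. Our contribution there is the rate.

## $L_1$ Regularized Logistic Regression

The data are $M$ examples $(\mathbf x^{(i)},y^{(i)})\in\mathbb R^N\times\{0,1\}$. Let $A$ be the matrix with rows $(2y^{(i)}-1)\mathbf x^{(i)\top}$. We call the entries of $u=A\theta$ the *margins*. With $\ell(x)=\log(1+e^{-x})$ and $F(u)=\sum_i\ell(u_i)$, the problem is

$$\min_\theta\ f(\theta)=F(A\theta)\quad\text{subject to }\|\theta\|_1\le C. \tag{1}$$

We write $f^*$ for the optimal value. Throughout, $R\ge2$ is a number with

$$C\max_i\|\mathbf x^{(i)}\|_\infty\le R, \tag{2}$$

and $D=2R$. Every feasible margin lies in $[-R,R]$.

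## The Learning Algorithm

In this section, we recall the algorithm, state our main theorem, and prove its upper bounds.

### Preliminaries

**Taylor bounds for the logistic loss.** Following Bach (2010), we use $|\ell'''|\le\ell''$. This gives $e^{-|v|}\le\ell''(x+v)/\ell''(x)\le e^{|v|}$. Let $\psi(x)=e^x-1-x$. Integrating, we obtain

$$|\ell'(x+v)-\ell'(x)-\ell''(x)v|\le\ell''(x)\psi(|v|), \tag{3}$$

$$\ell''(x)\psi(-|v|)\le\ell(x+v)-\ell(x)-\ell'(x)v\le\ell''(x)\psi(|v|). \tag{4}$$

The power series of $\psi$ shows that, for $x>0$, the ratio $\psi(x)/x^2$ is increasing and $\psi(x)\le xe^x/2$. It also gives $\psi(x)\le x^2(1+x)/2\le x^2$ on $[0,1]$. Finally, $\psi(-x)\ge x^2/(2+x)$ for $x\ge0$, because $e^{-x}\ge(2-x)/(2+x)$.

**The LASSO subproblem.** At a feasible $\theta$, let $u=A\theta$, $g=\nabla f(\theta)$, $\Lambda=\operatorname{diag}(\ell''(u_i))$ and $H=A^\top\Lambda A$. The subproblem is

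$$\min_{\|\gamma\|_1\le C}\ g^\top(\gamma-\theta)+\tfrac12(\gamma-\theta)^\top H(\gamma-\theta). \tag{5}$$

Its objective is strictly convex in $z=A\gamma$. Hence the optimal $z$, which we call the *target*, is unique even when $\gamma$ is not. A feasible margin vector $z$ is the target if and only if

$$p^\top(z-z')\ge0\ \text{ for all feasible margin vectors }z',\qquad p=-\nabla F(u)-\Lambda(z-u). \tag{6}$$

For a solution $\gamma$, we write $d=\gamma-\theta$, $v=Ad$, $S=-g^\top d$ and $\lambda^2=d^\top Hd$. Then $\|v\|_\infty\le D$. Taking $z'=u$ in Equation (6) gives $\lambda^2\le S$.

### The algorithm

Lee et al. (2006) use the backtracking line search of Boyd and Vandenberghe (2004). We fix any values $\alpha\in(0,1/2)$ and $\beta\in(0,1)$ of its parameters. Implied constants depend only on $\alpha$ and $\beta$.

> **Algorithm 1** IRLS-LARS
>
> Set $\theta^{(0)}=0$. For $k=0,1,\dots$, with $\theta=\theta^{(k)}$:
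> 1. Compute any solution $\gamma$ of (5), and set $d=\gamma-\theta$.
> 2. Find the first $t\in\{1,\beta,\beta^2,\dots\}$ with $f(\theta+td)\le f(\theta)-\alpha tS$.
> 3. Set $\theta^{(k+1)}=\theta+td$.

### Convergence and optimality guarantees

Let $\Delta_k=f(\theta^{(k)})-f^*$. Let $T(R,M,\epsilon)$ be the largest number of iterations that Algorithm 1 needs to bring the average loss within $\epsilon$ of its optimum. The maximum is over all problems satisfying (2) with at most $M$ examples and any number of features.

**Theorem 1.** *Algorithm 1 has the following properties.*

*(a) In every iteration,*
$$\Delta_{k+1}\le\Big(1-\frac{\alpha\beta\log(2R)}{2R(R+1)}\Big)\Delta_k .$$

*(b) If $\Delta_k\le(1-2\alpha)^2/(64R^2e^R)$, then the unit step is accepted and $\Delta_{k+1}\le32R^2e^R\Delta_k^2$.*

*(c) There is $R_0=R_0(\alpha,\beta)$ such that, for all $R\ge R_0$, $M\ge R^{14}$ and $0<\epsilon\le R^{-15}$,*
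$$T(R,M,\epsilon)=\Theta\Big(\frac{R^2}{\log R}\min\Big\{\log\frac1\epsilon,\ R+\log M\Big\}+\log\log\frac1\epsilon\Big).$$
*The upper bound holds for all $R\ge2$, $M\ge1$ and $0<\epsilon\le1/4$.*

Since the feasible set is compact, part (a) implies that the iterates approach the set of global optima. This is the guarantee proved by Lee et al. (2006).

*Proof.* We use three facts. The first bounds the step size.

**Fact 1.** *If $0\le t\le(\log D)/D$, then $f(\theta+td)\le f(\theta)-tS/2$.*

*Proof of Fact 1.* We have

$$f(\theta+td)-f(\theta)+tS\le\sum_i\Lambda_{ii}\psi(t|v_i|)\le\lambda^2\frac{\psi(tD)}{D^2}\le\frac{t\lambda^2e^{tD}}{2D}\le\frac{tS}2 .$$

The four steps use Equation (4), the monotonicity of $\psi(x)/x^2$, the bound $\psi(x)\le xe^x/2$, and $\lambda^2\le S$ with $e^{tD}\le D$. □

The second fact bounds the slope. Its proof follows the segment comparison in the trust region analysis of Karimireddy, Stich, and Jaggi (2018).

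**Fact 2.** $S\ge(f(\theta)-f^*)/(R+1)$.

*Proof of Fact 2.* Let $\theta^*$ be optimal and let $d^*=\theta^*-\theta$. The lower bound in Equation (4) gives

$$f(\theta)-f^*\le-g^\top d^*-\frac{d^{*\top}Hd^*}{2(R+1)} .$$

So the objective of (5) is at most $-(f(\theta)-f^*)/(R+1)$ at the feasible point $\theta+d^*/(R+1)$. Its minimum is $-S+\lambda^2/2\ge-S$. □

The third fact is the lower bound construction, which we prove in the next section.

**Fact 3.** *For every sufficiently large $R$ there is an integer $J=\Theta(R^2/\log R)$ with the following property. For every real $W\ge1$, there is a problem satisfying (2), with at most $R^{14}W$ examples, on which*
$$\Delta_k\ge We^{-k/J}\qquad\text{for all }0\le k\le J(R/3+\log W-2).$$

We now prove the theorem. By Fact 1, backtracking returns $t\ge\beta(\log D)/D$. The objective decreases by at least $\alpha tS$, so Fact 2 gives (a).

For (b), Fact 1 with $t=1/D$ gives $\lambda^2\le S\le4R\Delta_k$. On $[-R,R]$ we have $\ell''\ge\mu:=e^{-R}/4$. Therefore $\|v\|_\infty^2\le\lambda^2/\mu\le(1-2\alpha)^2$. Equation (4) now gives

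$$f(\theta+d)\le f(\theta)-S+(1-\alpha)\lambda^2\le f(\theta)-\alpha S,$$

so the unit step is accepted. By Equation (3), $\nabla F(z)=-p+r$ with $\|r\|_2\le\|r\|_1\le\lambda^2$. Let $u^*=A\theta^*$. Strong convexity of $F$ on $[-R,R]^M$ and Equation (6) yield

$$\Delta_{k+1}\le(r-p)^\top(z-u^*)-\frac\mu2\|z-u^*\|_2^2\le\frac{\|r\|_2^2}{2\mu}\le32R^2e^R\Delta_k^2 .$$

For the upper bound in (c), note that $\Delta_0\le M\log2$. By (a), within $O\big((R^2/\log R)\min\{\log(1/\epsilon),R+\log M\}\big)$ iterations, either the required accuracy is reached or the hypothesis of (b) holds. In the latter case, $32R^2e^R\Delta_k$ is at most $1/2$, and each later value is at most the square of the previous one. So $O(\log\log(1/\epsilon))$ further iterations suffice.

For the lower bound, apply Fact 3 with $W=M/R^{14}$. For large $R$, the error in average loss is at least $R^{-14}e^{-k/J}$ whenever $k\le J(R+\log M)/4$. Since $\epsilon\le R^{-15}$,

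$$T(R,M,\epsilon)\ge J\min\big\{\tfrac1{15}\log(1/\epsilon),\ \tfrac14(R+\log M)\big\}. \tag{7}$$

For the doubly logarithmic term, take $C=1$ and three examples with the single feature value $1$ and labels $1,1,0$. Then $f(\theta)=2\ell(\theta)+\ell(-\theta)$, $\theta^*=\log2$, and $f'''<0$ on $(0,1]$. For $\theta\in[0,\theta^*)$, the unconstrained Newton point $\gamma>\theta$ satisfies

$$f''(\theta)(\theta^*-\gamma)=\int_\theta^{\theta^*}(\theta^*-x)|f'''(x)|\,dx\ge c\,(\theta^*-\theta)^2$$

for an absolute constant $c>0$. The inequality holds because $|f'''|$ is bounded away from zero on $[\theta^*/2,\theta^*]$. Thus $\gamma$ is feasible, and the next iterate lies in $(\theta,\gamma]$. By induction and strong convexity, $\Delta_k\ge\exp(-O(2^k))$. Hence $T\ge\log_2\log(1/\epsilon)-O(1)$. Taking the larger of this bound and (7) proves (c). □

### A faster line search

The duality gap of a feasible point is

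$$G(\theta)=\max_{\|\theta'\|_1\le C}\nabla f(\theta)^\top(\theta-\theta')=\nabla f(\theta)^\top\theta+C\|\nabla f(\theta)\|_\infty .$$

It costs one gradient evaluation. By convexity, it bounds $f(\theta)-f^*$ from above.

**Theorem 2.** *Replace the test in step 2 of Algorithm 1 by $G(\theta+td)\le(1-\alpha t)G(\theta)$. Then*
$$\Delta_k\le G(\theta^{(k)})\le\frac{MR}2\Big(1-\frac{\alpha\beta}{2R+1}\Big)^k .$$

*Proof.* Let $t\le1/(D+1)$. By Equation (3), $\nabla f(\theta+td)=g+tHd+A^\top r$ with $\|r\|_1\le t^2\lambda^2$. For any feasible $\theta'$, expanding both sides shows that

$$(g+tHd)^\top(\theta+td-\theta')=(1-t)g^\top(\theta-\theta')+t(g+Hd)^\top(\gamma-\theta')-t(1-t)\lambda^2 .$$

The middle term is nonpositive by Equation (6). The term $A^\top r$ adds at most $Dt^2\lambda^2\le t(1-t)\lambda^2$. Maximizing over $\theta'$ gives $G(\theta+td)\le(1-t)G(\theta)$. So backtracking returns a step of at least $\beta/(D+1)$. Finally, $G(0)\le MR/2$. □

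## Worst-Case Datasets

In this section, we prove Fact 3. We plan a slow sequence of margin vectors, make each planned target a feature, and verify that Algorithm 1 follows the plan exactly.

In each iteration, the target lowers the margins of three fresh groups of examples by an amount of order $R$. Their weights are too small to affect the quadratic model, but they force a short step. Afterwards the first group makes the model reject later features. The second group cancels the pull of the first toward earlier features, and the third makes earlier features strictly worse.

### Choice of the parameters

Set $s=10^4$ and $L=5\log R$. From now on, $t$ is the power of $\beta$ with $L/R\le t<L/(\beta R)$. Let

$$J=\Big\lfloor\frac R{5st}\Big\rfloor,\qquad\rho=e^{-1/J},\qquad K=\lfloor J(R/3+\log W)\rfloor .$$

Thus $J=\Theta(R^2/\log R)$, $tJ=\Theta(R)$ and $tL=o(1)$. All asymptotic statements refer to $R\to\infty$. They are uniform in $W$ and in all indices.

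**Continuous profiles.** For $\tau\ge0$, let $\xi(\tau)=s(\tau-1+e^{-\tau})$ and $Y=e^{-\xi}$. Define

$$\phi_1=\tau+\xi,\qquad\phi_2=\tau-\log\frac{101-Y}{100},\qquad\phi_3=0,\qquad(\omega_1,\omega_2,\omega_3)=\Big(1,\ 100,\ \frac{1000}L\Big).$$

All three profiles vanish at $0$. Differentiation gives the cancellation on which the construction rests:

$$\omega_1e^{-\phi_1}(\phi_1'-1)=\omega_2e^{-\phi_2}(1-\phi_2')=Q(\tau),\qquad Q:=-e^{-\tau}Y'\ge0. \tag{8}$$

With $x=1-e^{-\tau}$, we have $\xi'=sx$, $\xi\ge sx^2/2$ and $0\le\xi''\le s$. Hence $\xi'^2\le2s\xi$. It follows that $|Y'|=\xi'e^{-\xi}\le100$ and $|Y''|=|\xi'^2-\xi''|e^{-\xi}\le s$. Since $\phi_2'=1+Y'/(101-Y)$, we obtain

$$0\le\phi_2'\le1,\qquad|\phi_2''|\le101. \tag{9}$$

The same substitution gives $I:=\int_0^\infty e^{-\tau}Y\,d\tau\le\int_0^1e^{-sx^2/2}dx<0.02$. Integrating by parts,

$$\int_0^\infty Q\,d\tau=1-I\in[0.98,1],\qquad\int_0^\infty\tau Q\,d\tau=\int_0^\infty(1-\tau)e^{-\tau}Y\,d\tau\le0.02. \tag{10}$$

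**Discrete profiles.** For $h\in\{1,2,3\}$ and an integer $n$, called the *age*, let

$$a_h(n)=\begin{cases}L&n<0,\\ \phi_h(t\min\{n,J\})&n\ge0,\end{cases}\qquad v_h(n)=\frac{a_h(n+1)-a_h(n)}t,$$

$$c_h(n)=a_h(n)+v_h(n),\qquad\pi_h(n)=\omega_he^{-a_h(n)}(1-v_h(n)).$$

We need the following properties.

**(P1)** For all $h$ and $n$, $a_h(n)\ge0$ and $|v_h(n)|\le R$. We have $c_h(n)=L$ for $n\le-2$ and $c_h(-1)=L-L/t$. For $n\ge0$, we have $v_h(n)=O(1)$, $0\le a_h(n)\le c_h(n)\le R/4$ and $c_3(n)=0$. Each $c_h$ is constant on $n\ge J$.

**(P2)** For $0\le n<J$, the numbers $q_1(n)=-\pi_1(n)$ and $q_2(n)=\pi_2(n)$ are nonnegative, and each equals $Q(tn)+O(te^{-tn})$. Also $c_1(n)=1+(s+1)tn+O(t)$ and $c_2(n)\le1+tn$.

**(P3)** For $0\le n\le J/2$, $m\ge1$ and $\bar m=\min\{m,J\}$,
$$c_1(n+m)-c_1(n)\ge st\bar m/2,\qquad c_2(n+m)-c_2(n)\le102\,t\bar m .$$

Property (P1) follows from the definitions, Equation (9) and $1\le\phi_1'\le s+1$. Property (P2) follows from Equations (8) and (9), the estimate $v_h(n)=\phi_h'(tn)+O(t)$, and the identity $\phi_1+\phi_1'=1+(s+1)\tau$.

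For (P3), suppose first that $n+m<J$. The derivative of $\phi_h(\tau)+(\phi_h(\tau+t)-\phi_h(\tau))/t$ equals $\phi_h'(\tau)+\phi_h''(\tau')$ for some $\tau'\in[\tau,\tau+t]$. This is at least $1+s-st\ge s$ for $h=1$, and at most $102$ for $h=2$. Both claims follow.

If instead $n+m\ge J$, then $\bar m\ge J/2$. The first difference is at least $(s+1)tJ/2-O(1)\ge stJ/2$, and the second is at most $tJ\le2t\bar m$.

Since $1\le\rho^{-n}\le e$ for $0\le n\le J$, and $\rho^{-n}\to1$ when $tn$ is bounded, (P2) and dominated convergence give

$$t\sum_{0\le n\le J/2}\rho^{-n}q_h(n)(tn)^r=\int_0^\infty\tau^rQ\,d\tau+o(1)\qquad(h=1,2;\ r=0,1). \tag{11}$$

### The dataset

The examples come in groups of identical copies. For $h\in\{1,2,3\}$ and $0\le i\le K$, the *ordinary group* $(h,i)$ has size $m_{h,i}$ and offset $b_{h,i}$, defined by

$$m_{h,i}=\lceil e^LW\omega_h\rho^i\rceil,\qquad m_{h,i}\,e^{-b_{h,i}}=W\omega_h\rho^i .$$

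Since $W\rho^K\ge e^{-R/3}$ and $\omega_h\ge1/L$, we have $e^L\le e^{b_{h,i}}\le e^L+Le^{R/3}$. Hence $L\le b_{h,i}\le R/2$. Together, the ordinary groups have at most $3(K+1)+O(R^5JW)\le R^7W$ examples.

There is also a *start group* of size $m_{\rm s}=\lceil R^{10}W\rceil$ and a *drive group* of size $m_{\rm d}=\lceil R^{13}W\rceil$. The total is at most $R^{14}W$. Define $\eta=o(1)$ by

$$m_{\rm d}\,\eta\,(1-\rho)/(1+e)=2000\,W .$$

For $0\le k\le K$, Table 1 defines the planned margins $U_k$ and the planned targets $Z_k$.

| Group | Entry of $U_k$ | Entry of $Z_k$ |
|---|---|---|
| $(h,i)$ | $b_{h,i}+a_h(k-i)$ | $b_{h,i}+c_h(k-i)$ |
| drive | $1-\eta\rho^k$ | $1-\eta\rho^k\big(1-(1-\rho)/t\big)$ |
| start | $R-(1-t)^{k-J}$ | $R$ |

*Table 1: The planned run. In every row, $U_{k+1}=(1-t)U_k+tZ_k$. The vectors $U_k$ with $k<J$ are only auxiliary.*

We set $C=1$, make every label $1$, and let $A$ have the columns $U_J,Z_0,\dots,Z_K$. By (P1), all entries lie in $[-R,R]$, so (2) holds. The feasible margin vectors form the convex hull of the columns and their negatives. It therefore suffices to check Equation (6) at these points.

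### The step directions

**Fact 4.** *For $J\le k<K$, the target at $U_k$ is $Z_k$.*

*Proof of Fact 4.* Let $p$ be as in Equation (6), with $u=U_k$ and $z=Z_k$. For $x\ge L$, each of $\ell(x)$, $-\ell'(x)$ and $\ell''(x)$ equals $e^{-x}(1+O(R^{-5}))$. So the entries of $p$ in group $(h,i)$ sum to

$$W\rho^i\big(\pi_h(k-i)+O(R^{-4})\big). \tag{12}$$

Moreover, $\pi_h(n)=O(R^{-4})$ if $n<0$, or if $h\in\{1,2\}$ and $n>J/2$.

We first compare $Z_k$ with $Z_j$. Their difference vanishes on the start group and on the ordinary groups with $i\le\min\{j,k\}-J$. Elsewhere its entries have magnitude at most $2R$. So all the $O(R^{-4})$ terms together contribute $O(R^{-3}JW\rho^{\min\{j,k\}})$ to $p^\top(Z_k-Z_j)$. In the drive group, each entry of $p$ is $1/(1+e)+o(1)$. Therefore

$$\frac{p^\top(Z_k-Z_j)}W=B_{\rm d}+B_3+\sum_{0\le n\le J/2}\rho^{k-n}V_n+o(\rho^{\min\{j,k\}}), \tag{13}$$

where, writing $n'=n+j-k$,

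$$B_{\rm d}=(2000+o(1))\frac{\rho^{j+1}-\rho^{k+1}}{1-\rho},\qquad B_3=-\frac{1000}L\sum_{i=0}^k\rho^ic_3(j-i),$$

$$V_n=q_1(n)\big[c_1(n')-c_1(n)\big]-q_2(n)\big[c_2(n')-c_2(n)\big].$$

*Later columns.* Let $j=k+m$ with $m\ge1$. Then $B_3=0$. Since $\sum_{i=1}^m\rho^i\le\bar m$, we have $B_{\rm d}\ge-(2000+o(1))\rho^k\bar m$. By (P3) and Equations (10) and (11), the quantity in (13) is at least

$$\rho^k\bar m\,\big(5000\cdot0.98-102-2000-o(1)\big)>0 .$$

*Earlier columns.* Let $0\le j<k$. By (P1),

$$B_{\rm d}+B_3=(2000+o(1))\sum_{i=j+1}^k\rho^i+1000\Big(\frac{\rho^{j+1}}t-\sum_{i=j+1}^k\rho^i\Big)\ge\frac{1000\rho^{j+1}}t .$$

If $n'\ge0$, then $c_1(n')\ge0$ and $c_2(n')\le1+tn$. If $n'<0$, then $c_1(n')=c_2(n')$. In both cases $c_2(n)\ge0$, so

$$V_n\ge-q_1(n)c_1(n)-q_2(n)(1+tn)-\mathbf 1\{n'<0\}\,|q_1(n)-q_2(n)|\,|c_1(n')| .$$

In the last term, $|q_1(n)-q_2(n)|=O(te^{-tn})$ by (P2). The factor $|c_1(n')|$ equals $L$, except for at most one $n$, where it is at most $L/t$. So these terms sum to $O(L)=o(1/t)$. For the other terms we use (P2) and Equations (10) and (11), and obtain

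$$\sum_{0\le n\le J/2}\rho^{k-n}V_n\ge-\frac{\rho^k}t\big(2+0.02(s+2)+o(1)\big)\ge-\frac{203\rho^k}t .$$

Substituting into Equation (13),

$$p^\top(Z_k-Z_j)\ge700\,W\rho^j/t\qquad(0\le j<k). \tag{14}$$

*The column $U_J$.* On the start group, $Z_k-U_J=1$. There $p\ge0$, because $0\le Z_k-U_k\le1$ and $\ell''\le-\ell'$. So this group contributes a nonnegative amount to $p^\top(Z_k-U_J)$. On the remaining groups, we use the convex combination

$$U_J=(1-t)^JU_0+\sum_{j=0}^{J-1}t(1-t)^{J-1-j}Z_j .$$

By Equation (14), every $Z_j$ contributes a positive amount, and $Z_{J-1}$ contributes at least $700W/e$. By Equation (12), the bound $\pi_h=O(1)$ and the definition of $\eta$, the contribution of $U_0$ has magnitude $O(e^{-tJ}RJW)=o(W)$. Hence $p^\top(Z_k-U_J)>0$.

*Negated columns.* Let $z'$ be any column. The drive group contributes at least $m_{\rm d}/3$ to $p^\top(Z_k+z')$. There are $O(R^{10}W)$ other examples. Each has $|p_i|\le R$, so together they contribute at least $-O(R^{12}W)$. The sum is positive.

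This verifies Equation (6). □

### The step sizes

**Fact 5.** *For $J\le k<K$, backtracking from $U_k$ toward $Z_k$ returns the step $t$, and*
$$F(U_k)-F(U_{k+1})=(2000+o(1))W\rho^k .$$

*Proof of Fact 5.* Write $F(U_{k+1})-F(U_k)=-tS+E$, where $E$ is the remainder after the linear term. By convexity, every group contributes a nonnegative amount to such a remainder. We compute the contributions in units of $W\rho^k$.

- The drive group moves by $\eta\rho^k(1-\rho)=o(1)$. It contributes $2000+o(1)$ to $tS$ and $o(1)$ to $E$.
- The start group contributes $O(R^{10}e^{-R})$ to each, since $1-t\le\rho$.
- For $h\in\{1,2\}$, the groups with ages $0\le n<J$ contribute
$$(1+o(1))\,t\sum_n\rho^{-n}\omega_he^{-a_h(n)}v_h(n)=\int_0^\infty\omega_he^{-\phi_h}\phi_h'\,d\tau+o(1)=\omega_h+o(1)$$
to $tS$. They contribute $\sum_nO(t^2e^{-tn})=o(1)$ to $E$.
- The three groups of age $-1$ move from $b_{h,k+1}+L$ to $b_{h,k+1}$. They contribute $O(Le^{-L})$ to $tS$, and $\omega_1+\omega_2+\omega_3+o(1)=101+o(1)$ to $E$.

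No other group moves. In these units, $tS=2101+o(1)$ and $E=101+o(1)$. The decrease is $2000+o(1)$, which exceeds $tS/2$. So the step $t$ passes the test.

Now consider the step $t/\beta$. Let $\nu=\min\{1,1/\beta-1\}$. The margin of group $(1,k+1)$ falls to at most $b_{1,k+1}-\nu L$, and this bound is nonnegative. Since $\ell$ is decreasing and $\ell(x)\ge e^{-x}/2$ for $x\ge0$, the loss of this group rises from $o(1)$ to at least $\rho e^{\nu L}/2$ units. Its linear term is $o(1)$, so the remainder tends to infinity. The total linear term $tS/\beta$ stays bounded.

Thus $F$ increases at the step $t/\beta$, and by convexity at every longer step. Backtracking rejects all of them. □

### The first iteration

**Fact 6.** $A\theta^{(1)}=U_J$.

*Proof of Fact 6.* With $u=0$ and $z=U_J$, the vector in Equation (6) has entries $p_i=(2-z_i)/4$. Consider $p^\top(U_J-Z_j)$. The start group contributes $m_{\rm s}(R-3)/4\ge R^{10}W$. The ordinary groups contribute at least $-2R^9W$, and the drive group at least $-m_{\rm d}\eta=-O(JW)$. So the sum is positive.

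The drive entries of $p$ are $1/4+o(1)$, so the argument for negated columns in Fact 4 applies unchanged. Hence the target is $U_J$.

The drive group also dominates the line search:

$$S=m_{\rm d}\big(\tfrac12+o(1)\big),\qquad F(0)-F(U_J)=m_{\rm d}\big(\log2-\ell(1)+o(1)\big).$$

Since $\log2-\ell(1)>0.37>\alpha/2$, the unit step is accepted. □

*Proof of Fact 3.* By Facts 4, 5 and 6 and induction, $A\theta^{(k)}=U_{J+k-1}$ for $1\le k\le K-J+1$. This holds whichever LASSO solutions are chosen. For $1\le k\le K-J$, Fact 5 gives

$$\Delta_k\ge F(U_{J+k-1})-F(U_{J+k})=(2000+o(1))W\rho^{J+k-1}\ge We^{-k/J}.$$

The same estimate gives $\Delta_0\ge\Delta_1\ge W$. Finally, $K-J\ge J(R/3+\log W-2)$. □

## Conclusions

In this paper, we strengthened the convergence theorem for IRLS-LARS to an iteration bound that is independent of the dimension and conditioning of the data. The bound is tight simultaneously in $R$, $M$ and $\epsilon$, in the range given in Theorem 1(c). Backtracking on the duality gap reduces the complexity factor of the linear phase from $R^2/\log R$ to $R$.

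Our bounds count LASSO subproblems, and not the work that LARS spends on each. The lower bound concerns this algorithm, uses about one feature per iteration, and has constants that we did not optimize. The sharp count for a fixed number of features, or for accuracies coarser than $R^{-15}$, remains open.
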